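# Noise and dimension neither add nor multiply: an adaptive steplength scheme and lower bounds for multivalued monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of oracle calls needed to solve a monotone stochastic variational inequality whose map may be multivalued. The feasible set is a compact convex subset of $\mathbb R^n$ of diameter at most $D$, the map is bounded by $C$, and the oracle is unbiased with variance at most $\nu^2$. For an accuracy $\varepsilon$, let $\kappa=\nu D/\varepsilon$ and $\ell=\ln(e+(C+\nu)D/\varepsilon)$. The cost of stochastic approximation is quadratic in $C$. Known cutting-plane methods avoid this dependence but use about $n\kappa^2$ calls. Marsden, O'Carroll, Sidford, and Zhang asked whether about $n+\kappa^2$ calls suffice for convex minimization.

We show that neither the product nor the sum is the right answer. First, given $C$, $D$, and $\nu$, a regularized scheme with an adaptive matrix steplength attains expected gap $\varepsilon$ with $O(\kappa^2+(1+\kappa)n\ell)$ expected calls. Once $\kappa\ge n\ell$, this is the cost $O(\kappa^2)$ of the noise alone. Second, for large $n$ and $\kappa$ and for $C=n\nu$, convex minimization with additive Gaussian noise requires order $n\min\{\kappa^{2/7},n^{1/3}\}/\ln n$ calls, which answers the question negatively. Third, for $C=n\nu$ and $n^{1/3}\lesssim\kappa\le n^{2/3}$, monotone problems require order $n^{2/3}\kappa/\ln n$ calls. Only oracle calls are counted, and our bounds do not match at intermediate accuracies.

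## 1 Introduction

This paper is concerned with the stochastic variational inequality $\mathrm{VI}(X,\mathbf F)$, where $X\subset\mathbb R^n$ is compact and convex and $\mathbf F$ may be multivalued. The map is monotone, meaning that $(\phi-\phi')^T(x-x')\ge0$ whenever $\phi\in\mathbf F(x)$ and $\phi'\in\mathbf F(x')$. Accuracy is measured by
$$\mathrm{Gap}(x)=\sup\{\phi^T(x-u):u\in X,\ \phi\in\mathbf F(u)\}.$$
A point $x^*\in X$ with zero gap always exists (Debrunner and Flor 1964), and we call it a solution. The map is observed only through noisy evaluations. This setting includes nonsmooth convex programs, convex-concave saddle problems, and monotone Nash games with nonsmooth costs. We use $C,D,\nu,\kappa,\ell$ as in the abstract, and $\tilde O$ hides logarithmic factors.

Yousefian, Nedić, and Shanbhag (2011) proposed recursive steplength rules for regularized stochastic approximation (SA) and treated multivalued maps by random local smoothing. Their admissible steplengths shrink as the Lipschitz constant of the smoothed map grows, and their bound on that constant is proportional to $C$. With averaging, SA needs $O(\kappa^2+C^2D^2/\varepsilon^2)$ calls (Juditsky, Nemirovski, and Tauvel 2011; see also Yousefian, Nedić, and Shanbhag 2017). The first term is unavoidable even for $n=1$, say when $C\ge\nu$ (Agarwal et al. 2012). The second is the price of discontinuity, and it dominates at every accuracy when $C\gg\nu$. Without noise, cutting planes replace it by $\tilde O(n)$. We ask whether an adaptive steplength can remove it when noise is present.

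For convex minimization, cutting-plane methods can be run with minibatches (Gladin and Zainullina 2021; Sidford and Zhang 2023). To our knowledge, the best resulting bound under a variance assumption is $\tilde O(n+n\kappa^2)$ (Marsden et al. 2025, Corollary 4). The same authors obtain $\tilde O(n+\kappa^2)$ for isotropic noise. Their Open Problem 1 asks whether a variance bound alone gives this rate.

We prove three results.

(i) Bounded monotone problems can be solved with $O(\kappa^2+(1+\kappa)n\ell)$ expected calls (Theorem 1). The coefficient of $\kappa^2$ is a universal constant.

(ii) The open problem has a negative answer. For $\kappa=\sqrt n$ and $C=n\nu$, convex minimization needs order $n^{8/7}/\ln n$ calls, whereas the proposed bound is $\tilde O(n)$ (Theorem 2).

(iii) For monotone maps with $C=n\nu$, the cost $\tilde O(\kappa^2)$ is unattainable when $n^{1/3}\lesssim\kappa\le n^{2/3-a}$, for any fixed $a>0$ (Theorem 3). By (i), it is attainable when $\kappa\ge n$.

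Section 2 presents the scheme and its analysis. Section 3 proves the lower bounds, and Section 4 records what remains open.

## 2 A regularized matrix steplength stochastic approximation scheme

Section 2.1 states the assumptions, Section 2.2 defines the scheme, and Section 2.3 bounds its cost and error. The scheme combines three known tools: exponential weights with a Gaussian prior (see van der Hoeven, van Erven, and Kotłowski 2018), cuts through a centroid (Levin 1965; Newman 1965), and accuracy certificates (Nemirovski, Onn, and Rothblum 2010). The saving comes from using cuts that are far less accurate than $\varepsilon$. Their role is to make the map small in the metric used by the SA steps.

### 2.1 Assumptions and preliminaries

**Assumption 1** (a) The set $X$ is compact and convex, with nonempty interior and diameter at most $D$. (b) The map $\mathbf F$ is monotone and has a measurable selection $F$ with $\|F(x)\|\le C$ on $X$.

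A set with empty interior is handled by working in its affine hull.

**Assumption 2** A call at $x$ returns $F(x)+w$. Conditionally on the past, $\mathsf E[w]=0$, $\mathsf E\|w\|^2\le\nu^2$, and $\mathsf E(v^Tw)^2\le\sigma^2$ for every unit vector $v$.

The last condition is no restriction, since one may always take $\sigma=\nu$.

We use two published facts. First, if $\Phi$ is $\eta$-strongly convex on a convex body, the density proportional to $e^{-\Phi}$ has covariance at most $I/\eta$ (Brascamp and Lieb 1976). Second, linear images of log-concave vectors are log-concave, and a log-concave variable $\xi$ with mean zero and variance $s^2>0$ satisfies
$$\mathbb P(\xi\ge0)\ge1/e,\qquad \text{its density is at most }1/s,\qquad \mathbb P(|\xi|>ts)\le e^{1-t}\tag{1}$$
(Lovász and Vempala 2007, Section 5). We write $|g|_\Sigma=(g^T\Sigma g)^{1/2}$.

**Lemma 1** Let $\Phi$ be continuous and $\eta$-strongly convex on $X$. Let $U$ have density proportional to $e^{-\Phi}$ on $X$, with mean $x$ and covariance $\Sigma$. Put $\xi=g^T(U-x)$ and $\Lambda(g)=\ln\mathsf Ee^{\xi}$. Then the following hold:

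(a) $|g|_\Sigma^2\le\|g\|^2/\eta$ and $\Lambda(g)\le\|g\|^2/(2\eta)$.

(b) If $|g|_\Sigma\le1/2$, then $\Lambda(g)\le6|g|_\Sigma^2$.

(c) If $|g|_\Sigma\ge1/4$, then $\mathsf Ee^{-\xi_+}\le e^{-1/200}$.

*Proof.* (a) The Hessian of $\Lambda$ is the covariance of a linearly tilted density, so it is at most $I/\eta$. Also, $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$.

(b) Let $s=|g|_\Sigma$. By (1), $\mathsf E|\xi|^j\le e\,j!\,s^j$. Hence $\mathsf Ee^\xi\le1+e\sum_{j\ge2}s^j\le1+6s^2$.

(c) By (1), $\mathbb P(\xi\ge s/10)\ge1/e-1/10\ge1/4$. Hence $\mathsf Ee^{-\xi_+}\le1-(1-e^{-1/40})/4\le e^{-1/200}$. □

### 2.2 The scheme

Let $A=5000$ and $\delta=\varepsilon/30$, and define
$$L=\Big\lceil n\ln\Big(e+\frac{A(C+\nu)D}{\delta}\Big)\Big\rceil,\qquad m=\Big\lceil\max\Big\{1,\frac{A\sigma D}{\delta},\frac{A^2\nu^2D^2}{\delta^2L}\Big\}\Big\rceil,$$
$$k=mL,\qquad \eta=\frac L{D^2},\qquad \gamma=\frac1{4m\delta},\qquad\theta=\delta\sqrt m .$$
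These choices give
$$\gamma\theta=\frac1{4\sqrt m},\qquad \frac{\nu^2}{\eta\theta^2}\le\frac1{A^2},\qquad\frac{\sigma D}{\theta\sqrt m}\le\frac1A,\qquad e^{-L/n}\frac{(C+\nu)D}{\delta}\le\frac1A.\tag{2}$$

**Regularized matrix steplength SA (RMSA) scheme:** Fix $u_0\in X$ and set $\Phi_0(u)=\frac\eta2\|u-u_0\|^2$. At iteration $t\ge0$, let $x_t$ and $\Sigma_t$ be the mean and covariance of the density proportional to $e^{-\Phi_t}$ on $X$.

1. With probability $1/(m+1)$, make a *cut*. Let $g_t$ be the average of $m$ calls at $x_t$, and set
$$\Phi_{t+1}(u)=\Phi_t(u)+\theta^{-1}\big(g_t^T(u-x_t)\big)_+ .$$
2. Otherwise, draw one pilot reply $g_t'$ at $x_t$. If $|g'_t|_{\Sigma_t}>\theta$, set $\Phi_{t+1}=\Phi_t$. If not, make a *step*: draw a fresh reply $g_t$ at $x_t$, and set
$$\Phi_{t+1}(u)=\Phi_t(u)+\gamma\, g_t^T(u-x_t).$$

Stop after $k$ steps. Give each step the weight $\pi_t=\gamma$. Give the cuts weights $\pi_t\in[0,1/\theta]$ that maximize $\min_{u\in X}\sum_t\pi_tg_t^T(u-x_t)$, where the sum runs over steps and cuts. Return $\bar x=\sum_t\pi_tx_t/\sum_t\pi_t$.

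**Remark on the steplength:** To first order in $\gamma$, a step moves $x_t$ to $x_t-\gamma\Sigma_tg_t$. Thus $\gamma\Sigma_t$ acts as a matrix steplength. The regularization caps it at $(\gamma/\eta)I$, and the cuts adapt it to the directions in which the map is large.

### 2.3 Complexity of the RMSA scheme

Write $w_t=g_t-F(x_t)$ and $w_t'=g_t'-F(x_t)$. Call a cut *deep* if $|g_t|_{\Sigma_t}\ge\theta/4$. For a stopping time $\tau$, let $G$ be the number of deep cuts before $\tau$. With sums restricted to $t<\tau$, define
$$\mathcal E(u)=\gamma\Big|\sum_{\rm steps}w_t^T(u-x_t)\Big|+\frac1\theta\sum_{\rm cuts}\big|w_t^T(u-x_t)\big|.$$

**Lemma 2** Let Assumptions 1 and 2 hold. Let $\tau$ have finite mean and not exceed the termination time, and put $r=\mathsf E[\tau]/m$.

(a) There is a random variable $W\ge0$ with $\mathsf EW\le L/2+2r/A$ such that
$$\min_X\Phi_\tau\ge G/200-2L-W.\tag{3}$$

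(b) For each fixed $u\in X$, we have $\mathsf E\,\mathcal E(u)\le(L+r)/A$. If $\sigma=\nu$, the same bound holds for $\mathsf E\max_u\mathcal E(u)$.

*Proof.* The expected number of cuts before $\tau$ is at most $r$.

(a) Let $Z_t=\int_Xe^{-\Phi_t}$, so that $Z_0\le\operatorname{vol}X$. A cut never increases $Z_t$. By Lemma 1(c), a deep cut lowers $\ln Z_t$ by at least $1/200$. At a step, $g_t=g_t'+(w_t-w_t')$. Convexity of $\Lambda$, Lemma 1(a)–(b), and (2) give
$$\ln\frac{Z_{t+1}}{Z_t}=\Lambda(-\gamma g_t)\le\tfrac12\Lambda(-2\gamma g_t')+\tfrac12\Lambda\big(2\gamma(w_t'-w_t)\big)\le\frac1m+\frac{\gamma^2}\eta\|w_t-w_t'\|^2 .$$
Let $W_1$ be the sum of the last term over the steps. Each iteration contributes at most $2\gamma^2\nu^2/\eta\le1/(Am)$ in conditional expectation, so $\mathsf EW_1\le r/A$. There are at most $mL$ steps, and therefore
$$\ln(Z_\tau/\operatorname{vol}X)\le L+W_1-G/200.\tag{4}$$

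Next, $\Phi_\tau$ is Lipschitz on $X$ with constant
$$H=\eta D+\gamma\sum_{\rm steps}\|g_t\|+\theta^{-1}\sum_{\rm cuts}\|g_t\|.$$
Shrink $X$ by the factor $e^{-L/n}$ about the minimizer of $\Phi_\tau$ and integrate over the smaller set. With $W_2=e^{-L/n}DH$, this yields
$$\ln(Z_\tau/\operatorname{vol}X)\ge-L-\min_X\Phi_\tau-W_2 .\tag{5}$$
Using $L\ge n$, $\gamma k=L/(4\delta)$, $\theta\ge\delta$, and (2), we obtain
$$\mathsf EW_2\le L/e+L/(4A)+r/A\le L/2+r/A.$$
Relations (4) and (5) give (3) with $W=W_1+W_2$.

(b) Split $u-x_t=(u-u_0)+(u_0-x_t)$. The decision to step precedes the draw of $g_t$. Hence $\sum_{\rm steps}w_t$ and $\sum_{\rm steps}w_t^T(u_0-x_t)$ are stopped martingales, with second moments at most $k\nu^2$ and $k\nu^2D^2$. The expected maximum over $u$ of the first term of $\mathcal E$ is thus at most $2\gamma\nu D\sqrt k\le L/A$.

For fixed $u$, each cut contributes at most $\sigma D/(\theta\sqrt m)\le1/A$ in conditional expectation. If $\sigma=\nu$, the same estimate applies to $D\|w_t\|/\theta$, which bounds the contribution for all $u$ at once. □

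Define the residual
$$\mathrm{Res}(u)=\frac{\sum_t\pi_tF(x_t)^T(x_t-u)}{\sum_t\pi_t}.$$
Monotonicity gives $\mathrm{Gap}(\bar x)\le\max_u\mathrm{Res}(u)$. If $F$ selects subgradients of a convex function $f$, then $f(\bar x)-f(u)\le\mathrm{Res}(u)$.

**Theorem 1** Let Assumptions 1 and 2 hold. Then the RMSA scheme has the following properties.

(a) Its expected number of oracle calls is $O\big(\kappa^2+(1+\sigma D/\varepsilon)\,n\ell\big)$, with a universal constant.

(b) For each $u\in X$, $\mathsf E\,\mathrm{Res}(u)\le\varepsilon$. In particular, $\mathsf Ef(\bar x)-\min_Xf\le\varepsilon$ for convex minimization.

(c) If it is run with $\sigma=\nu$, then $\mathsf E\,\mathrm{Gap}(\bar x)\le\mathsf E\max_u\mathrm{Res}(u)\le\varepsilon$.

*Proof.* (a) Let $T$ be the termination time, and take $\tau=\min\{T,s\}$ for an integer $s$. Call iteration $t$ *steep* if $|F(x_t)|_{\Sigma_t}\ge\theta/2$, and *flat* otherwise. By Lemma 1(a) and (2), the noise in a reply, or in an average of replies, exceeds $\theta/4$ in the norm $|\cdot|_{\Sigma_t}$ with conditional probability at most $16/A^2$.

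A flat iteration therefore produces a step with probability at least $1/4$. A steep iteration produces a deep cut with probability at least $1/(4m)$. It follows that $\mathsf E\tau\le4k+4m\,\mathsf EG$, that is,
$$r\le4L+4\,\mathsf EG.\tag{6}$$

A solution $x^*$ satisfies $F(x_t)^T(x^*-x_t)\le0$ for all $t$. Hence $\Phi_\tau(x^*)\le L/2+\mathcal E(x^*)$, and Lemma 2 gives $\mathsf EG\le200(4L+3r/A)$. Substituting in (6), we find $r\le3204L+0.48r$, so $r\le7000L$. Letting $s\to\infty$ shows that $\mathsf ET\le7000k$.

Each iteration uses at most three calls in conditional expectation. Moreover,
$$k\le L+\frac{A\sigma DL}{\delta}+\frac{A^2\nu^2D^2}{\delta^2},\qquad L=O(n\ell),$$
which proves (a).

(b)–(c) Now take $\tau=T$. We have $a_+/\theta=\max_{0\le\pi\le1/\theta}\pi a$ and $\Phi_0\le L/2$. The minimax theorem and (3) show that the chosen weights satisfy
$$\min_{u\in X}\sum_t\pi_tg_t^T(u-x_t)=\min_X(\Phi_T-\Phi_0)\ge-\tfrac52L-W .$$
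Replacing each $g_t$ by $F(x_t)$ changes the sum by at most $\mathcal E(u)$. Also, $\sum_t\pi_t\ge\gamma k=L/(4\delta)$. Therefore, for all $u\in X$,
$$\mathrm{Res}(u)\le\frac{4\delta}L\Big(\tfrac52L+W+\mathcal E(u)\Big).$$
By Lemma 2, the right side has mean at most $4\delta\big(3+(L+3r)/(AL)\big)\le30\delta=\varepsilon$. When $\sigma=\nu$, the same holds after maximizing over $u$. □

**Remark on earlier bounds:** Markov's inequality turns Theorem 1 into a guarantee with a fixed budget and success probability $2/3$, at the price of constant factors. For $\sigma=\nu$, it replaces $n\kappa^2$ by $\kappa^2+n\kappa$, up to logarithms. For $\sigma^2=O(\nu^2/n)$, it gives $O(\kappa^2+n\ell^2)$ for convex minimization. This recovers the bound of Marsden et al. (2025) for sub-exponential noise using second moments only.

We end this section with the strongly monotone case.

**Corollary 1** Let Assumptions 1 and 2 hold, and let $\mathbf F$ be $\mu$-strongly monotone. For $R>0$, put $\kappa_1=\nu/(\mu R)$ and $\ell_1=\ln(e+(C+\nu)/(\mu R))$. A point within distance $R$ of $x^*$ can be found with probability at least $3/4$, using $O(\kappa_1^2+n\ell_1(\kappa_1+\ell_1))$ expected calls.

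*Proof.* Apply strong monotonicity to $x$ and $x^*+s(x-x^*)$, and let $s\downarrow0$. This gives $F(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$, so $\mu\|\bar x-x^*\|^2\le\mathrm{Res}(x^*)$.

Since $\operatorname{diam}X\le2C/\mu$, some $J=O(\ell_1)$ satisfies $2^JR\ge\operatorname{diam}X$. Start anywhere in $X$. For $j=J,\dots,1$, run the scheme on the part of $X$ within distance $2^jR$ of the current point, with $\sigma=\nu$ and accuracy $\frac18(2/3)^j\mu(2^{j-1}R)^2$.

If that set contains $x^*$, the output is within $2^{j-1}R$ of $x^*$ except with probability at most $\frac18(2/3)^j$. These probabilities sum to at most $1/4$. Stage $j$ has $\kappa=64(3/4)^j\kappa_1$ and $\ell=O(\ell_1)$, so summing the costs in Theorem 1(a) completes the proof. □

## 3 Lower bounds

In this section, a scheme is any randomized rule that chooses each query from the earlier replies. We count its output as a last query and let $Q$ be the total number of queries. By rescaling, we take $D=4$.

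Both constructions hide a chain of $N$ unknown coordinates behind a wall of about $n$ inequalities. To follow the chain, a scheme must satisfy the wall at order $N$ independent points. The noise conceals the coefficients of the wall, so this costs about $n$ calls per point. Section 3.1 develops the common part. Sections 3.2 and 3.3 treat convex minimization and monotone maps.

Chains with decreasing offsets are due to Nemirovski (1994). Marsden et al. (2022) placed such a chain behind a random $\ell_\infty$ wall to force independent queries in a lower bound on memory. Here, noise takes over the role of limited memory.

### 3.1 A random chain and a random wall

Given an integer $N\ge6$ and a margin $\alpha\in(0,1/2]$, set
$$b=\lceil4000N/\alpha\rceil,\qquad d=Nb,\qquad p=n-d,$$
$$\rho=\alpha/10,\qquad\beta=7/\rho,\qquad K=5\beta n\sqrt N,\qquad\varepsilon_0=33\varepsilon .$$
We require
$$d\le n/2,\qquad\varepsilon_0N\beta\sqrt d\le\nu/4.\tag{7}$$
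These conditions hold if $N^2\le c_0\alpha n$ and $N^4\le c_0\alpha^3\kappa^2$, for a small universal $c_0>0$.

Write $x=(y/\sqrt N,\,z/K)$. Here $z\in\mathbb R^p$, and $y=(y_{ij})$ consists of $N$ blocks of length $b$. Independently draw indices $j_1,\dots,j_N$, uniform in $\{1,\dots,b\}$, and a $p\times d$ matrix $B$ with independent $\mathcal N(0,\beta^2)$ entries and rows $B_r$. Define $x^*$ by letting $y^*$ have ones at the positions $(i,j_i)$ and zeros elsewhere, with $z^*=By^*$.

Call $B$ *admissible* if $\|B\|_F\le5\beta n$. By Markov's inequality, this has probability at least $0.99$. In that case $\|z^*\|\le K$ and $\|x^*\|\le\sqrt2$, and each *wall piece* $\pm(z_r-B_ry)$ has an $x$-gradient of norm at most $2K$. Condition (7) also gives
$$\varepsilon_0K\le n\nu/12.\tag{8}$$

A sequence of vectors is *separated* if each is at distance more than $\rho$ from the span of its predecessors.

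**Lemma 3** For $l=1,\dots,N$, let $y^l\in\mathbb R^d$ be a function of $j_1,\dots,j_l$ and of randomness independent of all the indices. With probability at least $1-e^{-N}$, the following implication holds. If, for every $l$, block $l$ of $y^l$ has $\ell_1$-norm at most $4$ and $y^l_{l,j_l}\ge\alpha$, then $y^1,\dots,y^N$ has a separated subsequence of length $\lceil N/2\rceil$.

*Proof.* Let $V\subset\mathbb R^b$ be a subspace of dimension at most $N$. Call $j$ *exposed* for $V$ if some $a^j\in\mathbb R^b$ satisfies
$$\|a^j\|_1\le4,\qquad a^j_j\ge\alpha,\qquad\operatorname{dist}(a^j,V)\le\rho.$$
We first bound the number $E$ of exposed indices.

Form a set $S$ by keeping each exposed index independently with probability $\alpha/8$. Given $j\in S$, the sum $\sum_{i\in S\setminus\{j\}}|a^j_i|$ has mean at most $\alpha/2$. Hence some $S$ contains at least $\alpha E/16$ indices $j$ for which this sum is at most $\alpha$.

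Let $P$ be the orthogonal projector of $\mathbb R^S$ onto the restriction of $V$ to the coordinates in $S$. For each such $j$, the range of $P$ contains a vector $v$ with $v_j\ge a^j_j-\rho$ and $\|v\|\le a_j^j+\alpha+\rho$. Thus
$$P_{jj}\ge v_j^2/\|v\|^2\ge(9/21)^2>1/6.$$
Since $\operatorname{tr}P\le N$, we obtain $E\le96N/\alpha\le b/40$.

Now let $V_l$ be the span of the $l$th blocks of $y^1,\dots,y^{l-1}$. Given the other randomness and $j_1,\dots,j_{l-1}$, the index $j_l$ is exposed for $V_l$ with probability at most $1/40$. This happens for at least $N/2$ values of $l$ with probability at most $2^N40^{-N/2}\le e^{-N}$. Under the stated hypothesis, the remaining values of $l$ give a separated subsequence. □

**Lemma 4** Let $\zeta_1,\dots,\zeta_Q$ be independent $\mathcal N(0,N\beta^2I_d)$ vectors, independent of $B$. Suppose a deterministic procedure chooses points $(y_t,z_t)$ for $t\le Q$. After each choice, it receives a symbol $s_t$ from an alphabet of size at most $4n^2$, together with $B_{r(s_t)}+\zeta_t$. The map $r$ from symbols to rows is fixed, but the symbols may depend arbitrarily on $B$ and the past. Suppose that (7) holds and
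$$Q\le\frac{nN}{16\ln(8n^2)}.\tag{9}$$
Then, with probability at least $1-e^{-N}$, the points with $\|z_t-By_t\|_\infty\le2$ contain no subsequence of length $\lceil N/2\rceil$ whose $y$-parts are separated.

*Proof.* Fix a word $(s_1,\dots,s_Q)$ and a set of $\lceil N/2\rceil$ times. Feed the procedure this word and the vectors $Y_t=B_{r(s_t)}+\zeta_t$, whether or not the word is the true one. Its points are then functions of $Y=(Y_t)$.

Since $Q\le pN/2$, at least $p/2$ rows are named at most $N$ times. Given $Y$, the rows of $B$ are independent Gaussian vectors. Each of these rarely named rows has covariance $vI$ for some $v\ge\beta^2/2$.

Suppose the selected $y$-parts are separated, an event determined by $Y$. For a rarely named row, each selected $B_ry_t$ has standard deviation at least $\beta\rho/\sqrt2$ given the preceding ones. It falls in a prescribed interval of length $4$ with conditional probability at most $4/(7\sqrt\pi)<1/e$. All selected points therefore satisfy the wall inequalities with probability at most $e^{-pN/4}$.

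The true run agrees with the forced run for its own word. There are at most $(8n^2)^Q\le e^{pN/8}$ choices of word and times. A union bound gives the failure probability $e^{-pN/8}\le e^{-N}$. □

### 3.2 Convex minimization with Gaussian noise

**Theorem 2** There is a universal $c>0$ with the following property. Let $n,\kappa\ge1/c$, and consider a scheme that makes at most
$$c\,n\min\{\kappa^{2/7},n^{1/3}\}/\ln n$$
gradient calls, anywhere in $\mathbb R^n$. Then there is a differentiable, convex, $n\nu$-Lipschitz function, with a minimizer of norm at most $D/2$, on which the scheme finds an $\varepsilon$-minimizer with probability less than $1/4$. The noise is additive, independent across calls, and Gaussian with a fixed covariance of trace at most $\nu^2$.

*Proof.* Take $\alpha=1/(4N)$ and $N=\lfloor c_1\min\{\kappa^{2/7},n^{1/3}\}\rfloor$. Choosing first $c_1$ and then $c$ small ensures (7), (9), and $N\ge6$.

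*The instance.* Let $h_l$ be the maximum of the affine functions
$$\tfrac14,\qquad\pm(z_r-B_ry),\qquad-4b\,y_{ij},\qquad\sum_jy_{ij}-1,$$
over all $r,i,j$, and of the first $l$ *links*
$$2-i/N-2y_{i,j_i},\qquad i\le l.$$
Put $f=\varepsilon_0h_N$. It has at most $2n$ pieces and equals its minimum $\varepsilon_0/4$ on a neighborhood of $x^*$. For admissible $B$, all pieces of $h_N$ have gradients of norm at most $2K$, so $f$ is $n\nu$-Lipschitz by (8).

The oracle returns the gradient of the first maximal piece of $f$ in a fixed order. It adds independent noise of variance $\varepsilon_0^2N^2\beta^2$ to each of the first $d$ coordinates. By (7), the total variance is at most $\nu^2$. For a wall piece, we realize this noise by replacing $B_r$ with $B_r+\zeta_t$. For other pieces, we use separate Gaussian variables.

*Later links are hidden.* Let $\lambda_l=2-(l+\frac12)/N$. Suppose $h_l(x)\ge\lambda_l$ and $i>l$. Since $h_l(x)\ge-4b\,y_{i,j_i}$ and $b\ge2N$,
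$$2-\frac iN-2y_{i,j_i}\le\lambda_l-\frac1{2N}+\frac{h_l(x)}{2b}<h_l(x).$$
Consequently, with the same randomness, the runs on $f$ and on $\varepsilon_0h_l$ agree up to and including the choice of the first query with $h_l<\lambda_l$.

Let $(y^l,z^l)$ be that query in the run on $\varepsilon_0h_l$, or zero if there is none. It does not depend on $j_{l+1},\dots,j_N$. When it exists, the inequality $h_l<\lambda_l<2$ gives
$$y^l_{l,j_l}>\alpha,\qquad\|z^l-By^l\|_\infty<2,\qquad y^l_{ij}>-\frac1{2b},\qquad\sum_jy^l_{ij}<3 .$$
In particular, every block has $\ell_1$-norm at most $4$.

*Success is unlikely.* An $\varepsilon$-minimizer has $h_N\le1/4+1/33<\lambda_N$. If the scheme finds one, all the points $(y^l,z^l)$ occur in the true run, at nondecreasing times. By Lemma 3, outside an event of probability $e^{-N}$, their $y$-parts contain a separated subsequence of length $\lceil N/2\rceil$.

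On the other hand, condition on all randomness except $B$ and the $\zeta_t$. Lemma 4 then applies, with the name of the returned piece as the symbol. The success probability is therefore at most $2e^{-N}$. Hence some instance with admissible $B$ has success probability less than $1/8$.

*Differentiability.* Given a scheme $\mathcal S$, let $\mathcal S'$ add one random vector $v$, uniform in the ball of radius $1/2$, to all its queries and its output. Choose $f$ as above for $\mathcal S'$. Let $f_s$ be the average of $f$ over balls of radius $s$. This function is differentiable, convex, and $n\nu$-Lipschitz, with $f_s\ge f$. For small $s$, it has the same minimum value as $f$, attained at $x^*$.

Fix the additive noise and the random choices of $\mathcal S$. Because $f$ has finitely many pieces, the unshifted queries lie in a finite set that does not depend on $v$. Almost surely, $f$ is affine near every shifted query. Thus, with probability tending to one as $s\downarrow0$, the run of $\mathcal S$ on $f_s(\cdot+v)$ receives the same replies as the run of $\mathcal S'$ on $f$.

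On that event, success of the former implies success of the latter. For some $s$ and $v$, the former therefore succeeds with probability less than $1/4$. Finally, $\|x^*-v\|\le\sqrt2+1/2<D/2$. □

**Remark on the open problem:** Take $\nu=D=1$ and $\varepsilon=n^{-1/2}$. The Lipschitz constant is at most $n$, so the bound proposed in Open Problem 1 of Marsden et al. (2025) is $n\operatorname{polylog}(n)$. Theorem 2 requires order $n^{8/7}/\ln n$ calls.

### 3.3 Monotone maps

The convex chain above has a margin $\alpha$ of order $1/N$. A monotone map built from running maxima permits a much larger margin. It leaks weak signals about later links, which we hide by reporting them rarely, as in Arjevani et al. (2023).

**Theorem 3** There is a universal $c>0$ with the following property. Let $n^{1/3}/c\le\kappa\le n^{2/3}$, and consider a scheme that makes at most $c\,n^{2/3}\kappa/\ln n$ calls in the feasible set. Then some problem satisfying Assumptions 1 and 2, with $C=n\nu$ and $\sigma=\nu$, has $\mathbb P(\mathrm{Gap}(\text{output})\le\varepsilon)<1/4$.

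*Proof.* Take $\alpha=\frac12\kappa^{1/2}n^{-1/3}$ and $N=\lfloor c_1\alpha\sqrt\kappa\rfloor$, and put $q=16\varepsilon_0^2\alpha^2N/\nu^2$. Both $nN$ and $N/q$ are of order $n^{2/3}\kappa$. Choosing first $c_1$ and then $c$ small ensures $N\ge6$, (7), (9), and
$$qQ\le N/(40\ln n).\tag{10}$$
Condition (7) also implies $q\le1$.

*The map.* Let $X$ be defined by $y\ge0$, $\sum_jy_{ij}\le1$ for each $i$, and $\|z\|\le K$. Its diameter is less than $4$. Set
$$\psi_0=\|z-By\|_\infty,\qquad\psi_i=1-y_{i,j_i}\quad(1\le i\le N),$$
$$M_{-1}=0,\qquad M_i=\min\{1,\max(\psi_0,\dots,\psi_i)\},\qquad\omega_i=M_i-M_{i-1}\ge0 .$$
Define $F=\varepsilon_0\sum_{i=0}^N\omega_i\nabla\psi_i$, where $\nabla\psi_0$ is the gradient of the first maximal wall piece. For admissible $B$, we have $x^*\in X$ and $\|F\|\le n\nu$.

To check monotonicity, let primes denote values at $x'$, and put $\Delta_i=M_i-M_i'$. We claim that
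$$(\omega_i-\omega_i')(\psi_i-\psi_i')\ge(\omega_i-\omega_i')\Delta_i.$$
For $i=0$, this holds because $\omega_0=M_0=\min\{1,\psi_0\}$. For $i\ge1$, it holds because $\psi_i\le M_i$, with equality whenever $\omega_i>0$. Convexity of the $\psi_i$ now gives
$$(F(x)-F(x'))^T(x-x')\ge\varepsilon_0\sum_{i=0}^N(\Delta_i-\Delta_{i-1})\Delta_i\ge\frac{\varepsilon_0}2\Delta_N^2 .\tag{11}$$

All the $\psi_i$ vanish at $x^*$, so $F(x^*)=0$. At $x'=(x+x^*)/2$, we have $\psi_i(x')=\psi_i(x)/2$. For admissible $B$, applying (11) to $x'$ and $x^*$ yields
$$\mathrm{Gap}(x)\ge F(x')^T(x'-x^*)\ge\varepsilon_0M_N(x)^2/8.$$
Thus $\mathrm{Gap}(x)\le\varepsilon$ forces $M_N(x)<1/2\le1-\alpha$.

*The oracle.* For $\tau\in(0,1)$, let $\Gamma(\tau)=\nabla\psi_i(x)$ for the least $i$ with $\psi_i(x)>\tau$, and let $\Gamma(\tau)=0$ if there is none. Then $F(x)=\varepsilon_0\int_0^1\Gamma(\tau)\,d\tau$. Let $\Gamma_2(\tau)=\Gamma(\tau)$ when $\tau>1-\alpha$ and $\psi_0(x)\le\tau$, and let it be zero otherwise. Put $\Gamma_1=\Gamma-\Gamma_2$.

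At each call, independently draw $U$ uniform in $(0,1)$, $\tau'$ uniform in $(1-\alpha,1)$, and $\chi\sim\mathrm{Bernoulli}(q)$. Return
$$\frac{\varepsilon_0}n\sum_{s=1}^n\Gamma_1\Big(\frac{s-U}n\Big)+\frac{\varepsilon_0\alpha\chi}q\,\Gamma_2(\tau'),\tag{12}$$
with $B_r$ replaced by $B_r+\zeta_t$ in the wall gradient. This reply is unbiased. For admissible $B$, its error has three parts.

- Each gradient is selected on an interval of thresholds, so the grid changes its weight by at most $1/n$. The resulting error is at most $3\varepsilon_0K/n\le\nu/4$, by (8).
- The Gaussian part has root mean square at most $\nu/4$, by (7).
- The last term of (12) has root mean square at most $\varepsilon_0\alpha\sqrt{N/q}=\nu/4$.

Hence Assumption 2 holds.

*Success is unlikely.* Call a reply *rare* if $\chi=1$, and let $J=\lfloor N/(2\ln n)\rfloor$. By (10), more than $J$ rare replies occur with probability at most $1/20$. The last term of a rare reply is zero or a fixed multiple of one of $d$ coordinate vectors. There are thus at most $(d+1)^J\le e^{N/2}$ lists of $J$ such terms.

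Fix a list. For each $l$, consider the run in which $\psi_{l+1},\dots,\psi_N$ are deleted and the rare terms are read from the list, with zeros once it is exhausted. Let $(y^l,z^l)$ be its first query with $M_l\le1-\alpha$, or zero if there is none. This point does not depend on $j_{l+1},\dots,j_N$. When it exists, it satisfies $y^l_{l,j_l}\ge\alpha$ and $\|z^l-By^l\|_\infty\le1$. The conclusion of Lemma 3 holds for all lists simultaneously, except with probability at most $e^{-N/2}$.

When $M_l(x)>1-\alpha$, the function $\Gamma_1$ does not involve the deleted links. Suppose the true run has at most $J$ rare replies and ends with $M_N\le1-\alpha$. For its own list, all the points $(y^l,z^l)$ then occur in it, at nondecreasing times. Outside the exceptional event, their $y$-parts contain a separated subsequence of length $\lceil N/2\rceil$.

Finally, condition on all randomness except $B$ and the $\zeta_t$. A reply is determined by $B_r+\zeta_t$ and three discrete items: the maximal wall piece, the number of grid thresholds below $\psi_0$, and whether $\tau'<\psi_0$. These take at most $4p(n+1)\le4n^2$ values, so Lemma 4 applies.

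The probability of ending with $M_N\le1-\alpha$ is therefore at most $1/20+e^{-N/2}+e^{-N}<0.11$. Since $B$ is admissible with probability at least $0.99$, some admissible instance has success probability less than $1/4$. □

## 4 Concluding remarks

The bounds do not determine the complexity at intermediate accuracies. For monotone problems with $C=n\nu$, they place the sample size at which the noise becomes the only cost between $n^{4/3}$ and $n^2$, up to logarithms. The exact exponent remains open.

The RMSA scheme uses exact means and covariances of log-concave densities. We have not analyzed its arithmetic cost or optimized its constants. The lower bounds concern oracles that return no function values, and the differentiable functions in Theorem 2 have no prescribed bound on their curvature. Our results do not decide whether $\tilde O(n+\kappa^2)$ calls suffice when the gradient has a polynomially bounded Lipschitz constant.
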